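# The Worst-Case Complexity of Asynchronous Trust-Region Decomposition for Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linderoth and Wright proved that their asynchronous trust-region method for two-stage stochastic linear programming converges to the solution set. We determine the worst-case complexity of the unmodified method. With $n\ge2$ first-stage variables and a basket of $K$ points, it generates $O(K^2\epsilon^{-(n-1)/2})$ points before reaching accuracy $\epsilon$, whatever the delays. The factor $K^2$ becomes $K$ if the feasible set is bounded and no cuts are deleted. Both bounds are attained, even when every subproblem has a unique solution. The exponent $(n-1)/2$ is also exact for the multicut L-shaped method. Finally, we settle the question of finite termination with arbitrary subgradients.

## 1 Introduction

A two-stage stochastic linear program with $N$ scenarios can be written as

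$$
\min_{x\in X}\ Q(x)=c^Tx+\sum_{i=1}^Np_iQ_i(x),\qquad Q_i(x)=\min\{q_i^Ty: Wy=r_i-B_ix,\ y\ge0\},\tag{1}
$$

where the $p_i$ are probabilities and $X\subset\mathbb R^n$ is a polyhedron. We allow inequalities in the description of $X$ without adding slack variables. We assume that $n\ge2$, that each $Q_i$ is finite everywhere, and that the solution set $\mathcal S$ is nonempty.

Let $Q^*$ be the optimal value, and call $e(x)=Q(x)-Q^*$ the *error* of $x$. The function $Q$ is convex and piecewise linear, so it is Lipschitz continuous and has a weak sharp minimum [3]. Writing $\|\cdot\|$ for the Euclidean norm, we can therefore fix $0<\mu\le L$ such that $Q$ is $L$-Lipschitz and

$$
e(x)\ge\mu\operatorname{dist}(x,\mathcal S)\quad\text{for all }x\in X.\tag{2}
$$

Linderoth and Wright [15] solve (1) by minimizing a cutting-plane model over a box around an incumbent point. Their Algorithm ATR evaluates a "basket" of $K$ trial points concurrently. Their main theorem states that, if every task is completed in finite time, the incumbents reach $\mathcal S$ or approach it in the limit. It gives no rate. They point out that their analysis does not yield finite termination, because arbitrary subgradients are admitted, and they leave general convex objectives for later work.

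In this paper we strengthen that theorem as follows.

- ATR reaches error $\epsilon$ after generating $O(K^2\epsilon^{-(n-1)/2})$ points. If $X$ is bounded and no cuts are deleted, $O(K\epsilon^{-(n-1)/2})$ points suffice (Theorem 3). The bounds do not involve the delays or the numbers of scenarios and linear pieces, and some tasks may never return.
- Both bounds are exact in $K$ and in $\epsilon$ (Theorem 4).
- A rate holds for general Lipschitz convex objectives (Theorem 5).
- With arbitrary subgradients, ATR terminates if only finitely many cuts are deleted, and it may fail to terminate otherwise. Under any permitted deletions, an auxiliary procedure using $n+1$ evaluations per call eventually finds an exact solution (Section 4).

The multicut L-shaped method [1], on which ATR is built, is a form of Kelley's cutting-plane method. The best general bound we know for it in terms of $\epsilon$ is $O(\epsilon^{-n})$; see Lan [14, Proposition 1]. The standard lower bound for Kelley's method [17, Section 3.3.2] is exponential in $n$ but logarithmic in $1/\epsilon$, and it relies on a bad choice among tied minimizers. We show in Section 2 that the exact exponent for the multicut method is $(n-1)/2$.

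Other bundle methods with linear programming subproblems have been studied by Liu, Eberhard, and Luo [16] and by Kim, Petra, and Zavala [13]. Iutzeler, Malick, and de Oliveira [10] and Fischer [8] prove convergence of asynchronous level and proximal methods. Cederberg et al. [4] obtain rates for an asynchronous bundle method, but require smooth components. For synchronous methods with quadratic subproblems, rates independent of $n$ are available; see Díaz and Grimmer [6] and Jiang, Tang, and Zhang [11]. We show in Section 3.4 that no rule for choosing the radius transfers such rates to the box subproblem. To our knowledge, matching upper and lower bounds were not previously known for ATR or for the nonsmooth asynchronous methods just cited.

## 2 L-Shaped Methods

We begin with the unstabilized method, where the two main tools of the paper are easiest to present.

### 2.1 The Multicut Method

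The scenarios are divided into $T$ clusters, so that $Q(x)=c^Tx+\sum_{j=1}^TQ_{[j]}(x)$. A *task* evaluates one $Q_{[j]}$ and an arbitrary subgradient at a point $y$. Its result is a *cut*, that is, an affine minorant of $Q_{[j]}$ that is exact at $y$.

The *model* $m$ is the sum of $c^Tx$ and, for each cluster, the maximum of its stored cuts. We write $\ell_y$ for the sum of $c^Tx$ and the $T$ cuts computed at $y$. Thus $\ell_y(y)=Q(y)$, and $\ell_y\le m\le Q$ while those cuts are stored. The multicut L-shaped method keeps all cuts and takes each new iterate to be a minimizer of $m$ over $X$.

Our upper bounds rest on the following lemma. Its proof adapts the device of displacing points along normal directions, used by Dudley [7] and by Bronshtein and Ivanov [2] to approximate convex bodies.

**Lemma 1.** *Let $y_1,\dots,y_M$ lie in a ball of radius $R$. Suppose that for some $\lambda\in\mathbb R$ and $\delta>0$,*

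$$
Q(y_s)\ge\lambda+\delta\ \text{ for all }s,\qquad \ell_{y_s}(y_t)\le\lambda\ \text{ for all }s<t.
$$

*Then $M\le1+C_n(LR/\delta)^{(n-1)/2}$, where $C_n$ depends only on $n$.*

*Proof.* Let $g_s$ be the gradient of $\ell_{y_s}$. For $s<M$ we have

$$
\delta\le Q(y_s)-\lambda\le g_s^T(y_s-y_M)\le2R\|g_s\|.\tag{3}
$$

Divide the indices $s<M$ into groups defined by

$$
h\le Q(y_s)-\lambda<\tfrac54h,\qquad \tfrac12G<\|g_s\|\le G,
$$

where $h=(5/4)^i\delta$ and $G=2^{-j}L$ for integers $i,j\ge0$. Fix a nonempty group, and put $w=h/G$ and $u_s=g_s/\|g_s\|$. By (3), $w\le2R$.

For any $s,t$ in the group, the subgradient inequality gives

$$
u_s^T(y_t-y_s)\le\frac{Q(y_t)-Q(y_s)}{\|g_s\|}\le\frac w2.\tag{4}
$$

When $s<t$, the hypothesis gives $u_s^T(y_t-y_s)\le-w$. Adding this to (4) with $s$ and $t$ exchanged, we obtain $(u_s-u_t)^T(y_s-y_t)\ge w/2$. Since $\|a+b\|^2\ge4a^Tb$, the points $\hat y_s=y_s+Ru_s$ satisfy

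$$
\|\hat y_s-\hat y_t\|^2\ge2Rw=4r^2,\qquad\text{where } r=\sqrt{Rw/2}\in[w/2,R].
$$

Hence the half-balls $\{\hat y_s+p:\|p\|<r,\ u_s^Tp>0\}$ are disjoint.

Let $P$ be the convex hull of the points $y_s$ in the group. By (4), $P$ lies in the half-space $u_s^T(x-y_s)\le r$. Since also $y_s\in P$, each half-ball lies in the shell

$$
\{x:R-r<\operatorname{dist}(x,P)<R+r\}.
$$

For $\tau\le2R$, the convex set $\{x:\operatorname{dist}(x,P)\le\tau\}$ lies in a ball of radius $3R$, so its surface area is at most that of the ball. The volume of the shell is therefore at most $2rn(3R)^{n-1}$ times the volume of the unit ball. Comparing volumes, we find that the group has at most

$$
4n(3R/r)^{n-1}=4n(18RG/h)^{(n-1)/2}
$$

members. Since $n\ge2$, the sums over $i$ and $j$ are convergent geometric series. ∎

**Theorem 1.** *If $X$ lies in a ball of radius $R$, at most $1+C_n(LR/\epsilon)^{(n-1)/2}$ iterates of the multicut L-shaped method have error at least $\epsilon$.*

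*Proof.* At each iterate the current model, and hence every earlier $\ell_y$, has value at most $Q^*$. Apply Lemma 1 with $\lambda=Q^*$ and $\delta=\epsilon$. ∎

### 2.2 A Family of Difficult Problems

We now construct problems with two scenarios. The first scenario keeps the objective high at the vertices of $X$. The second produces cuts of rapidly decreasing slope that lead the method from one vertex to the next.

Fix an integer $\nu\ge1$, and put

$$
a=\frac1{\nu\sqrt{n-1}},\qquad\delta=\frac{a^2}2,\qquad M=(\nu+1)^{n-1}-1.
$$

List the points of the grid $\{0,a,\dots,\nu a\}^{n-1}$ as $y_0,\dots,y_M$ so that consecutive points are at distance $a$. The usual back-and-forth ordering does this. Let $b_t=(y_t+y_{t+1})/2$, and define

$$
x_t=(-1)^t\,(y_t,\ 2-\|y_t\|^2),\qquad X=\operatorname{conv}\{x_0,\dots,x_M\},
$$

$$
h_t(x)=(-1)^t(2b_t,1)^Tx-2-\|b_t\|^2+\tfrac34a^2,\qquad 0\le t<M.
$$

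Put $\lambda_t=(\delta/24)^t$, and choose weights $\omega_t\in(1/4,1]$ with $\omega_0=1$. The objective is $Q=Q_{[1]}+Q_{[2]}$, where

$$
Q_{[1]}=\max\Big(0,\ \max_t\,(\omega_t-\lambda_t)h_t\Big),\qquad Q_{[2]}=\max\Big(0,\ \max_t\lambda_th_t\Big).\tag{5}
$$

Each term has the form $\min\{y\ge0:y\ge\alpha_th_t(x)\text{ for all }t\}$, so this is an instance of (1).

**Lemma 2.** *For each $t<M$, we have $h_t(x_t)=\delta$ and $-6\le h_t(x_s)\le-\delta$ for $s\ne t$, and $x_{t+1}$ is the unique minimizer of $h_t$ on $X$. Moreover, $\|x\|\le2$ on $X$, $Q^*=0$, and we may take $L=5$ and $\mu=1/20$.*

*Proof.* Substitution gives

$$
h_t(x_s)=\begin{cases}\frac34a^2-\|y_s-b_t\|^2,&s-t\text{ even},\\[2pt] \frac34a^2+\|y_s-b_t\|^2-4-2\|b_t\|^2,&s-t\text{ odd}.\end{cases}
$$

The numbers $a$, $\|y_s\|$, $\|b_t\|$, and $\|y_s-b_t\|$ are all at most $1$. The quantity $\|y_s-b_t\|^2$ equals $a^2/4$ for $s=t,t+1$ and is at least $5a^2/4$ otherwise. In the even case, the value is thus $\delta$ for $s=t$ and lies in $[-1,-\delta]$ for $s\neq t$. In the odd case, it lies in $[-6,-9/4]$ and is least only for $s=t+1$. This proves the first statement.

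We have $\|x_t\|^2=4-3\|y_t\|^2+\|y_t\|^4\le4$. Each $h_t$ is $\sqrt5$-Lipschitz, so $L=5$ is valid. Also $Q\ge0=Q(x_M)$.

Finally, $\bar x=(x_0+x_1)/2$ satisfies $h_t(\bar x)\le(1/2-9/4)/2=-7/8$ for all $t$. Let $x\in X\setminus\mathcal S$ and $H=\max_th_t(x)>0$. Moving the fraction $H/(H+7/8)$ of the way from $x$ to $\bar x$ gives a point of $\mathcal S$, so $\operatorname{dist}(x,\mathcal S)\le32H/7$. Since $Q(x)\ge H/4$, (2) holds with $\mu=1/20$. ∎

For $t<M$, it follows that $Q(x_t)=\omega_t\delta$ and that both functions in (5) are affine near $x_t$. Their cuts there are $(\omega_t-\lambda_t)h_t$ and $\lambda_th_t$, which we call the *first* and *second* cuts of $x_t$. The first cut of $x_0$ is zero.

**Lemma 3.** *Suppose that the model consists of cuts of $x_0,\dots,x_{M-1}$ and includes both cuts of $x_0$. Let $t$ be the largest index whose second cut is present, and suppose that the first cut of $x_{t+1}$ is absent. Then $x_{t+1}$ is the unique minimizer of $m$ on $X$, and $-6\lambda_t\le m(x_{t+1})<0$.*

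*Proof.* The zero cut gives $m\ge\lambda_th_t$. All stored first cuts are nonpositive at $x_{t+1}$, and for $s<t$,

$$
\lambda_sh_s(x_{t+1})\le-\lambda_s\delta\le-24\lambda_t<\lambda_th_t(x_{t+1}).
$$

Hence $m(x_{t+1})=\lambda_th_t(x_{t+1})$, and the claims follow from Lemma 2. ∎

**Theorem 2.** *On problem (5) with all $\omega_t=1$, the multicut L-shaped method started at $x_0$ visits at least $(2(n-1)\delta)^{-(n-1)/2}$ points of error $\delta$. The exponent in Theorem 1 is therefore exact.*

*Proof.* By Lemma 3 the iterates are $x_0,x_1,\dots,x_M$, and $M\ge\nu^{n-1}$. ∎

## 3 The Asynchronous Bundle-Trust-Region Method

In this section we recall Algorithm ATR, bound the number of points it generates, and show that the bounds are attained.

### 3.1 Algorithm ATR

We use the method of [15, Section 4] with zero stopping tolerance. Its parameters are $\xi\in(0,1/2)$, $\eta\in[0,1)$, $\sigma\in(0,1]$, the basket size $K$, and initial and maximum radii $0<\Delta_0\le\Delta_{\rm hi}$. The master holds an incumbent $x^I$ and a radius $\Delta$, and runs the following routines.

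**ATR: generate**

1. Increase $k$. Record the *parent* $z_k=x^I$ and the radius $\Delta_k=\Delta$.
2. Let $x^k$ minimize $m$ over $\{x\in X:\|x-z_k\|_\infty\le\Delta_k\}$, and put $v_k=Q(z_k)-m(x^k)$.
3. If $v_k\le0$, stop. Otherwise place $x^k$ in the basket and issue its $T$ tasks.

**ATR: on the return of a task of $x^q$**

1. Add the cut to the model.
2. If tasks of $x^q$ remain outstanding, call **generate** provided that at least $\sigma T$ of them have returned, the basket has fewer than $K$ points, and $x^q$ has not caused such a call before. In either case, return.
3. If $Q(x^q)<Q(x^I)$ and
$$Q(x^q)\le Q(z_q)-\xi v_q,\tag{6}$$
make $x^q$ the incumbent. The radius may then be increased, up to $\Delta_{\rm hi}$, and any cuts other than those of $x^q$ may be deleted. Otherwise reject $x^q$, and apply rules (R) and (D).
4. Remove $x^q$ from the basket and call **generate**.

The two rules are as follows.

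- **(R)** The radius is reduced only if $\min(1,\Delta_q)\,[Q(x^q)-Q(z_q)]>v_q$, and then to a value no smaller than $\Delta_q/4$.
- **(D)** Let $x^k$ be the latest point generated. Any cut may be deleted except the cuts of the incumbent, the cuts active at the solution of the $k$th subproblem, and the cuts of points $x^l$, $l\le k$, with $z_l=z_k$ and $v_k>\eta v_l$.

The radius updates in [15] are a particular case of these rules. Their further details play no role here.

The run starts by issuing the tasks of $x^0\in X$, which is not counted in the basket. Until some evaluation is complete, the box is centered at $x^0$, the incumbent value is $+\infty$, and clusters without cuts are omitted from $m$. We call $x^0$ and the points generated in this period *start-up points*. They are exempt from (6) and never reduce the radius. Afterwards, we take all $T$ cuts of the incumbent to be in the model, so that $m(x^I)=Q(x^I)$, as [15] requires for its synchronous method. That method is the case $\sigma=1$.

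At most $K+1$ points are under evaluation at once. We may therefore assign the points to $K+1$ *slots*, in such a way that each point is generated after its predecessor in the same slot has been fully evaluated. A start-up point is always first in its slot.

### 3.2 Analysis of Algorithm ATR

Let $k(\epsilon)$ be the number of points generated before there is an incumbent of error at most $\epsilon$. Define

$$
\beta=L\sqrt n,\qquad\gamma=\min\Big(\mu\Delta_0,\ \frac{\mu^2}{16\beta}\Big).
$$

We first bound the predicted decrease. The monotonicity statement and inequality (7) below are due to Linderoth and Wright. Their lower bound on the radius is linear in the distance to $\mathcal S$, and we replace it by a square root.

**Lemma 4.** *For every point that is not a start-up point,*

$$
\min(e(z_k),\gamma)\le v_k\le\beta\Delta_{\rm hi}.
$$

*While the incumbent is unchanged, $v_k$ is nonincreasing.*

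*Proof.* The upper bound follows from $m\ge\ell_{z_k}$. While the incumbent is unchanged, active cuts are retained and the box does not grow, so the optimal value of the subproblem cannot decrease.

Move from $z_k$ toward its projection on $\mathcal S$ by the Euclidean distance $\min(\Delta_k,\operatorname{dist}(z_k,\mathcal S))$. The resulting point is feasible in the subproblem. Convexity, (2), and $m\le Q$ give

$$
v_k\ge\min(e(z_k),\mu\Delta_k).\tag{7}
$$

If an earlier point $x^q$ reduced the radius, then (R) and (7) imply

$$
\beta\Delta_q^2>v_q\ge\min(e(z_q),\mu\Delta_q).
$$

Since $e(z_q)\ge e(z_k)$, we conclude that

$$
\Delta_k\ge\min\Big(\Delta_0,\ \frac{\mu}{4\beta},\ \frac14\sqrt{e(z_k)/\beta}\Big).
$$

After multiplication by $\mu$, the last term becomes the geometric mean of $e(z_k)$ and $\mu^2/(16\beta)$. Thus $\mu\Delta_k\ge\min(e(z_k),\gamma)$, and (7) completes the proof. ∎

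In particular, ATR stops only at a solution. We can now prove the main result.

**Theorem 3.** *There is a constant $C$, depending only on $n$ and $\eta$, such that the following hold for every run of ATR and every $0<\epsilon\le\gamma$.*

*(i) With $V=\beta\Delta_{\rm hi}$ and $E=e(x^0)+V$,*

$$
k(\epsilon)\le\frac{CK^2}{\xi}\left[\Big(\frac V\epsilon\Big)^{(n-1)/2}+\frac E\gamma\Big(\frac V\gamma\Big)^{(n-1)/2}\right].\tag{8}
$$

*(ii) If $X$ is bounded and no cut is deleted, then (8) holds with $K$ in place of $K^2$ and with $V=\max(\beta\Delta_{\rm hi},\,L\operatorname{diam}X)$.*

*Proof.* The first incumbent is a start-up point, so every incumbent has error at most $E$. Fix $\delta=2^j\epsilon<E$ with $j\ge0$, and put $w=\min(\delta,\gamma)$. Consider the *band* of points, other than start-up points, whose parents have error in $(\delta,2\delta]$. By Lemma 4, $w\le v_k\le V$ in the band.

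Call a point *successful* if it satisfies (6), whether or not it becomes the incumbent. Once a successful point has been fully evaluated, the incumbent is at least as good as that point. Along the successful points of the band in one slot, the parents' values therefore decrease by at least $\xi w$ each time. So each slot has at most

$$
A=1+\frac{\delta}{\xi w}\le\frac{2\delta}{\xi w}
$$

such points.

Next consider the incumbents with error in $(\delta,2\delta]$ that come from one slot. Each of them after the first has a parent with error in the same interval, so it is a successful point of the band. The band thus has at most $(K+1)(A+1)$ different parents.

It remains to count the unsuccessful points. Put $\theta=\max(\eta,3/4)$ and $u_i=\theta^iV$, and say that $x^k$ has *class* $i$ if $\theta u_i<v_k\le u_i$. Only classes with $u_i\ge w$ occur. We divide the unsuccessful points of the band that share a slot and a class $i$ into groups.

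- In case (i), a group consists of the points with one parent. There are at most $(K+1)(A+1)$ groups.
- In case (ii), a group consists of the points whose parents' values lie in one interval of length $u_i/8$. At most $9\delta/w$ groups are needed.

In either case, a group lies in a ball of radius $V/L$, and its parents' values lie in some interval $[\bar Q-u_i/8,\bar Q]$.

Let $x^s$ and $x^t$, with $s<t$, belong to one group. We claim that all cuts of $x^s$ are in the model when $x^t$ is generated. They have been computed, because the two points share a slot. In case (ii) nothing is deleted. In case (i) the incumbent is unchanged between the two generations, and for $s\le k\le t$, Lemma 4 gives

$$
v_k\ge v_t>\theta u_i\ge\eta v_s.
$$

Rule (D) therefore protects the cuts of $x^s$, which proves the claim.

Put $\lambda=\bar Q-\theta u_i$. By the claim,

$$
\ell_{x^s}(x^t)\le Q(z_t)-v_t\le\lambda.
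$$

Since every point $x^s$ of the group violates (6), we also have

$$
Q(x^s)>\bar Q-\tfrac18u_i-\tfrac12u_i\ge\lambda+\tfrac18u_i.
$$

By Lemma 1, the group has at most $1+C_n(8V/u_i)^{(n-1)/2}$ members. The sum of this quantity over the classes is $O((V/w)^{(n-1)/2})$, with a constant depending only on $n$ and $\eta$.

Multiplying by the numbers of slots and groups, and adding the successful points, we find that the band has

$$
O\Big(K^2\,\frac{\delta}{\xi w}\Big(\frac Vw\Big)^{(n-1)/2}\Big)
$$

points in case (i). In case (ii) the same holds with $K$ in place of $K^2$. The bands with $\delta\le\gamma$ sum to the first term of (8), and the others sum to the second. The start-up points, at most $K+1$ in number, are absorbed in the constant. ∎

By (2), the distance from the incumbent to $\mathcal S$ after $k$ points is $O((K^2/k)^{2/(n-1)})$. Convergence thus requires only that points continue to be generated, and the assumption in [15] that every task finishes can be dropped.

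### 3.3 Sharpness of the Bounds

The problems of Section 2.2 show that the dependence on $\epsilon$ and $K$ in Theorem 3 cannot be improved.

**Theorem 4.** *Fix $n\ge2$, $\xi$, $\eta$, $\sigma$, $\Delta_0$, and $\Delta_{\rm hi}$. There is $c_0>0$ such that, for every $K$ and all sufficiently small $\epsilon$, each of the following holds on some instance of (1).*

*(i) If $\sigma=1$, every run has $k(\epsilon)\ge c_0\,\epsilon^{-(n-1)/2}$.*

*(ii) If $\sigma<1$, some run without deletions has $k(\epsilon)\ge c_0K\epsilon^{-(n-1)/2}$.*

*(iii) If $\sigma<1$, some run has $k(\epsilon)\ge c_0K^2\epsilon^{-(n-1)/2}$.*

*The quantities $L$, $1/\mu$, $\operatorname{diam}X$, and $e(x^0)$ are bounded independently of $K$ and $\epsilon$. For all the points counted in these lower bounds, the subproblem solution and the subgradients are unique.*

*Proof.* Use problem (5) with $\nu=\lfloor(8(n-1)\epsilon)^{-1/2}\rfloor$, and start at $x_0$. Then $\delta\ge4\epsilon$, so every $x_t$ with $t<M$ has error greater than $\epsilon$. We have $M\ge\nu^{n-1}$, and we take $\epsilon$ small enough that $M\ge3K+3$.

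After scaling the variables by $\Delta_0/4$, any box of radius at least $\Delta_0$ centered in $X$ contains $X$. In the runs below, every point other than a start-up point satisfies $Q(x^q)\le2Q(z_q)$. Lemma 3 gives $v_q>Q(z_q)$, so (R) never permits a reduction. Each subproblem therefore minimizes $m$ over all of $X$.

(i) Take all $\omega_t=1$. Rule (D) retains the cuts of the incumbent $x_0$ and of the latest point. By Lemma 3, the points $x_1,\dots,x_{M-1}$ are generated in turn, and all are rejected.

For (ii) and (iii), add clusters that are identically zero, if necessary, so that $T-1\ge\sigma T$. To *open* a point means to complete all its tasks except that of $Q_{[1]}$, beginning with that of $Q_{[2]}$. To *close* it means to complete the remaining task. Opening generates a new point if the basket is not full, and closing always generates one. Lemma 3 identifies the new point each time.

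Both runs begin as follows. Open $x_0$. This generates $x_1$, since omitting the first cluster has the same effect as its zero cut. Close $x_0$, which becomes the incumbent and generates a second copy of $x_1$. While the basket has fewer than $K$ points, open the newest one. With $K'=\max(K,2)$, the basket then contains

$$
x_1,\ x_1,\ x_2,\ \dots,\ x_{K'-1}.
$$

Open those that are not yet open. From now on the basket remains full.

(ii) Take all $\omega_t=1$. Close every point in the basket. Each is rejected and replaced by a copy of $x_{K'}$. Open all these copies and then close them, obtaining copies of $x_{K'+1}$, and continue in this way. At least $K'(M-K')\ge KM/2$ points are generated while $x_0$ is the incumbent.

(iii) By (ii), we may assume $K\ge3$. Put $J=\lfloor K/2\rfloor$, so that $J+1\le K-1$. Choose

$$
\omega_0=\omega_1=1,\qquad\tfrac38>\omega_2>\dots>\omega_{J+1}>\tfrac14,\qquad\omega_t=\tfrac38\quad(t>J+1).
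$$

We hold the open points $x_2,\dots,x_{J+1}$ in reserve. Each has parent $x_0$ and predicted decrease at most $\delta+6\lambda_1=5\delta/4$. Its value is less than $3\delta/8$, so it satisfies (6).

The run proceeds in rounds $i=1,\dots,J$. At the start of round $i$, all points in the basket are open and the reserve consists of $x_{i+1},\dots,x_{J+1}$. The other points have indices less than $K$ if $i=1$, and are copies of $x_{M-i+1}$ if $i>1$. The round has four steps.

1. Close $x_{i+1}$, which becomes the incumbent. Delete all cuts of the points $x_s$ with $s\ge K$. The point generated is $x_K$.
2. Close the other open points that are not in reserve. Each is rejected and replaced by a copy of $x_K$.
3. For $t=K,\dots,M-i-1$, open all copies of $x_t$ and then close them. Each is rejected and replaced by a copy of $x_{t+1}$.
4. Open all copies of $x_{M-i}$.

Step 2 adds only first cuts, with indices less than $K$ or equal to $M-i+1$. The points generated in the round have indices from $K$ to $M-i$, so Lemma 3 applies throughout. Step 4 establishes the conditions for the next round.

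Each round generates at least $(K-J)(M-J-K+1)\ge KM/4$ points, and there are $J\ge K/3$ rounds. Hence $k(\epsilon)\ge K^2M/12$. ∎

The second factor of $K$ arises because delayed points can replace the incumbent with little gain, and each replacement allows the model to be discarded. These deletions are permitted by ATR, but are more aggressive than those in the implementation of [15]. The lower bounds use at least two clusters, and we do not claim that they hold for $T=1$.

### 3.4 Discussion

The analysis in Section 3.2 uses piecewise linearity only through the Lipschitz property and (2). We can remove (2) as well, at some cost in the exponent.

**Theorem 5.** *Let the $Q_{[j]}$ be Lipschitz convex functions, let $X$ be closed and convex, and suppose that all incumbents lie within distance $D$ of $\mathcal S$. Then*

$$
k(\epsilon)=O\big(K^2\epsilon^{-(n+1)/2}\log(1/\epsilon)\big)\quad\text{as }\epsilon\downarrow0,
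$$

*with a constant depending only on $n$, $L$, $D$, $e(x^0)$, $\xi$, $\eta$, $\Delta_0$, and $\Delta_{\rm hi}$.*

*Proof.* We follow the proof of Theorem 3(i). For the band defined by $\delta$, condition (2) is used only at incumbents with error greater than $\delta$. There it holds with $\mu=\delta/D$. Hence $w$ is at least a constant multiple of $\delta^2$. The band has $O(K/\delta)$ successful points and parents, and $O(\log(1/\epsilon))$ classes.

By (7), $\Delta_k\le\max(D,\Delta_{\rm hi})\,v_k/\delta$. A group of class $i$ thus lies in a ball of radius $O(u_i/\delta)$, and by Lemma 1 it has $O(\delta^{-(n-1)/2})$ members. Multiplying these counts by the number of slots and summing over the bands gives the result. ∎

We do not know whether the exponent in Theorem 5 is exact.

Under (2), suitable subgradient and proximal bundle methods need only $O((L/\mu)^2\log(1/\epsilon))$ evaluations [6, 12]. One might hope to obtain a similar bound for ATR by managing the radius differently. The next result rules this out.

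**Proposition 1.** *For each $n\ge3$ there are a two-scenario problem with $L/\mu=O(n)$, a nonoptimal starting point, and a choice of subgradients there, with the following property. For every sequence of positive radii, the first $2^{n-2}-2$ trial points of the synchronous method give no decrease in the objective.*

*Proof.* Take problem (5) in dimension $n-1$, with $\nu=1$ and all $\omega_t=1$. Then $M=2^{n-2}-1$ and $\delta=1/(2(n-2))$. Let

$$
\hat X=\{(\tau x,2\tau):x\in X,\ 0\le\tau\le1\}.
$$

In (5), replace each $h_t$ by the linear function with $\hat h_t(\tau x,2\tau)=\tau h_t(x)$, and add the first-stage cost $-\delta\tau$. The new objective is $7$-Lipschitz.

The error at $(\tau x,2\tau)$ is $\tau Q(x)+\delta(1-\tau)$. Moving $x$ to $\mathcal S$ and then $\tau$ to $1$ reaches a solution within distance $20\tau Q(x)+3(1-\tau)$. Thus $L/\mu=O(n)$.

Start at the origin with the cuts $0$ and $\hat h_0$. A box of radius $\Delta$ imposes exactly the constraint $\tau\le\Delta/2$, and the model has the form $\tau(m(x)-\delta)$. By Lemma 3, the $t$th trial point is a positive multiple of $(x_t,2)$, and its cuts do not depend on the multiple. For $t<M$ its objective value is $0$, the same as at the origin. ∎

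## 4 Finite Termination

We return to problem (1). The finite termination proof of Ruszczyński [18] for regularized decomposition draws its cuts from a finite collection. With arbitrary subgradients, infinitely many cuts are possible, and we count sets of active pieces instead.

Write $Q=\max_pa_p$ with finitely many affine functions $a_p$, and let $\mathcal A(y)=\{p:a_p(y)=Q(y)\}$. The subdifferential $\partial Q(y)$ is the convex hull of the gradients of these active pieces. Hence $\ell_y$ is a convex combination of the $a_p$ with $p\in\mathcal A(y)$, and

$$
\mathcal A(y)\subset\mathcal A(x)\quad\Longrightarrow\quad\ell_y(x)=Q(x).\tag{9}
$$

### 4.1 Termination of Algorithm ATR

**Theorem 6.** *If only finitely many cuts are deleted, ATR generates finitely many points. If in addition every task is completed, it stops with $x^I\in\mathcal S$.*

*Proof.* Suppose that infinitely many points are generated. Then infinitely many are generated after the last deletion and are fully evaluated. Among these, choose one representative of each active set that occurs.

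Once the representatives have been evaluated, (9) shows that every further such point $x^k$ satisfies $m(x^k)=Q(x^k)$ when it is generated. Thus $Q(x^k)=Q(z_k)-v_k$, and (6) holds. By Lemma 4, after this point has been evaluated the incumbent has error at most $\max(0,e(z_k)-\gamma)$.

Some slot contains infinitely many of these points, so the error eventually becomes zero. The next such point has $v_k=-e(x^k)\le0$, and the algorithm stops, a contradiction. The last statement follows from Lemma 4. ∎

Some restriction on deletions is necessary. Take $Q(x)=\|x\|_\infty$ on $X=\mathbb R^2$, with $T=1$ and $\Delta_0=\Delta_{\rm hi}=1$. Suppose that the incumbent is $(d,0)$, with $0<d\le1/2$, and that only its own cut is stored.

The subproblem may return $(d-1,0)$, which is rejected with no change of radius. The model becomes $|x_1|$, and the next subproblem may return $(0,d/2)$, which is accepted. Deleting the older cuts restores the original situation, with the coordinates exchanged and $d$ halved. This run never reaches the solution.

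### 4.2 Exact Solutions under Arbitrary Deletions

We can nevertheless obtain an exact solution without restricting deletions, by treating a few cuts as equations. Charisopoulos and Davis [5] use equations of this kind, with a rank argument, to obtain superlinear convergence when the optimal value is known. Here the optimal value is not needed, and the rate in Theorem 3 supplies the radii.

The following procedure is called when ATR generates its $2^s$th point, provided that there is an incumbent. It runs alongside ATR and does not affect it.

**Procedure Finish$(s)$**

1. Put $y_0=x^I$, and let $r_i=s^i2^{-s/n}$ for $i\ge0$.
2. For $i=1,\dots,n+1$, let $(y_i,\zeta_i)$ solve the linear program
$$
\min\ \zeta\quad\text{subject to}\quad x\in X,\quad\|x-y_0\|_\infty\le r_i,\quad\zeta=\ell_{y_j}(x)\ \ (0\le j<i),
$$
and evaluate $Q$ and its cuts at $y_i$. Leave the loop if the program is infeasible.
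3. Return the best point found.

**Lemma 5.** *There are $\rho,H>0$ with the following property. If $r\le\rho$ and the box $\{y:\|y-y_0\|_\infty\le r\}$ meets $\mathcal S$, then there is $x^*\in\mathcal S$ with $\|x^*-y_0\|_\infty\le Hr$ such that $\ell_y(x^*)=Q^*$ for every $y$ in the box and every choice of subgradients.*

*Proof.* Consider a family of polyhedra consisting of $\mathcal S$ and some of the nonempty sets $P_p=\{x:a_p(x)=Q(x)\}$. Let $\phi(x)$ be the largest $\ell_\infty$ distance from $x$ to a member of the family. The function $\phi$ is convex, piecewise linear, and nonnegative, so it attains its minimum.

If the family has empty intersection, this minimum is positive. Otherwise, Hoffman's error bound [9] shows that the distance from any $x$ to the intersection is at most a constant times $\phi(x)$. There are finitely many families. Choose $\rho$ smaller than all the positive minima and $H$ larger than all the constants.

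Now take the family consisting of $\mathcal S$ and all the $P_p$ that meet the box. Since $\phi(y_0)\le r\le\rho$, its intersection contains a point $x^*$ within distance $Hr$ of $y_0$. For every $y$ in the box we have $\mathcal A(y)\subset\mathcal A(x^*)$, and (9) applies. ∎

**Theorem 7.** *There is $s_0$ such that Finish$(s)$ returns a point of $\mathcal S$ whenever $s\ge s_0$. The number $s_0$ does not depend on the delays, the deletions, or the choice of subgradients.*

*Proof.* By Theorem 3(i) and (2), $\operatorname{dist}(y_0,\mathcal S)=O(2^{-2s/(n-1)})$, uniformly over all runs. For all large $s$ we therefore have

$$
\operatorname{dist}(y_0,\mathcal S)\le r_0,\qquad s\ge H,\qquad r_{n+1}\le\rho.
$$

For $i=1,\dots,n+2$, define the affine subspace

$$
F_i=\{(x,\zeta)\in\mathbb R^{n+1}:\zeta=\ell_{y_j}(x)\text{ for }0\le j<i\}.
$$

The points $y_0,\dots,y_{i-1}$ lie in the box of radius $r_{i-1}$ around $y_0$. By Lemma 5, $F_i$ contains a point $(x^*,Q^*)$ with $x^*\in\mathcal S$ and $\|x^*-y_0\|_\infty\le Hr_{i-1}\le r_i$. Hence all $n+1$ linear programs are feasible, each has $\zeta_i\le Q^*$, and $F_{n+2}$ is nonempty.

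If $y_i\notin\mathcal S$, then $\ell_{y_i}(y_i)=Q(y_i)>\zeta_i$. The point $(y_i,\zeta_i)$ then lies in $F_i$ but not in $F_{i+1}$, so $\dim F_{i+1}<\dim F_i$. Since $\dim F_1=n$ and $F_{n+2}\neq\emptyset$, this cannot happen for all $i=1,\dots,n+1$. ∎

The procedure adds $O(n\log k)$ evaluations to the first $k$ points of ATR. Unlike the stopping test in Theorem 6, it does not certify that the point it returns is optimal.

## 5 Conclusions

We have replaced the convergence theorem for Algorithm ATR by a complexity bound that is exact, in each fixed dimension $n\ge2$, in both the accuracy and the basket size. On a bounded feasible set, the worst-case work is of order $K\epsilon^{-(n-1)/2}$ when cuts are retained and of order $K^2\epsilon^{-(n-1)/2}$ under the deletions that the algorithm permits. We have also shown that arbitrary subgradients do not prevent finite termination. The exact rate for convex objectives without a weak sharp minimum remains to be determined.
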